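# A High-Moment Jensen Inequality for Parallel Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Jensen's inequality, the average of $c$ independent solutions in $\mathbb R^d$ is in expectation no worse than a single one, for every convex loss. We construct a reweighted average $M$ that has this property in high moments: for all distributions and all convex $f\ge0$,
$$(\mathbb E f(M)^q)^{1/q}\le(1+\eta)\,\mathbb E f(w),\qquad q=\Theta_\eta(c/d).$$
The weights do not depend on $f$. Hence $O(d\log\frac1\Delta)$ processors turn any guarantee in expectation into one with confidence $1-\Delta$, losing a constant factor and never evaluating the loss. An inequality of this kind holds with some finite constant if and only if $c\ge(d+1)(q-1)+1$. In Hilbert spaces the same rule adapts to the effective dimension of the solutions. The weights come from coupling many Radon partitions through an expander code, and are computed deterministically in polylogarithmic time on polynomially many processors. In particular, centerpoints of the optimal order of depth can be found in $\mathcal{NC}$.

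## 1 Introduction

We study how to combine independent runs of a randomized optimization algorithm whose objective cannot be observed. An algorithm $\mathcal A$ with parameter $n$ returns a random solution $w$ in a convex set $\mathcal W\subseteq\mathbb R^d$. Its excess loss is $f(w)$, where $f:\mathcal W\to[0,\infty)$ is convex and unknown. Many analyses in learning and stochastic optimization bound only $\mathbb E f(w)$. Given independent solutions $w_1,\dots,w_c$, we want a point $M$ that is about as good with high probability. Writing $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for integers $q\ge1$, we ask for

$$\|f(M)\|_q\le K\,\mathbb E f(w)\quad\text{for all distributions of }w\text{ and all convex }f\ge0. \tag{1}$$

Then $f(M)$ exceeds $tK\,\mathbb E f(w)$ with probability at most $t^{-q}$.

Averaging satisfies (1) only for $q=1$. Kamp, Boley and Gärtner [15], and later [16], gain confidence from iterated Radon points [7]. They require each run to fail with probability below $1/(d+2)$, and their number of processors is quasi-polynomial. Deeper points alone do not give a constant $K$. For the uniform distribution on the vertices of a simplex, a vertex has maximal Tukey depth, yet its barycentric coordinate is $d+1$ times the mean. Generalized medians [14, 19, 20, 21] need the loss to be comparable to a known metric. The method of [9] needs smoothness and strong convexity, and calls the algorithm on modified objectives.

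We prove (1) with $K=1+\eta$ and $q$ of the optimal order $c/d$ (Theorem 6), by a rule computable in $\mathcal{NC}$ (Proposition 7). We also determine exactly when (1) is possible (Theorem 11). The idea is to find a point that remains an almost uniform average of the solutions, whichever few of them are discarded.

**Definition 1.** *A point $x$ is a $(q,K,\rho)$-mean of $w_1,\dots,w_c$ if for every $B\subseteq[c]$ with $|B|<q$ there is a convex combination $x_B$ of the points $w_i$, $i\notin B$, with all coefficients at most $K/c$ and $\|x-x_B\|\le\rho$.*

A Radon point of $c=d+2$ points is a $(2,c,0)$-mean. To make $q$ large and $K$ small, we hash the solutions into buckets in $m$ different ways and seek a Radon partition in every bucket. A linear code forces the coefficients of each solution to be spread over its $m$ buckets.

The construction works in any real Hilbert space $H\supseteq\mathcal W$ and uses only inner products. Fix a rational $\eta\in(0,1]$ and put $\kappa=\eta/12$. Lemma 3 supplies a constant $\alpha$, a subspace $\mathcal C\subseteq\mathbb R^m$ and maps $h_1,\dots,h_m:[c]\to[k]$, where $k=\lceil2q/\alpha\rceil$. Let $Y$ be the space of matrices $y\in\mathbb R^{c\times m}$ whose rows lie in $\mathcal C$ and which satisfy $\sum_{i:h_t(i)=b}y_{it}=0$ for every *bucket* $(t,b)\in[m]\times[k]$. Define $\Phi:Y\to H^{m\times k}$ by
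$$(\Phi y)_{tb}=\sum_{i:h_t(i)=b}y_{it}w_i .$$
The system $\Phi y=0$ consists of Radon's equations for all buckets. Let $P_0$ be the orthogonal projection of $\mathbb R^{c\times m}$ onto $\ker\Phi$. For $\lambda>0$, let $P_\lambda$ equal $\lambda(\Phi^*\Phi+\lambda I)^{-1}$ on $Y$ and zero on $Y^\perp$.

> **Algorithm 1:** *Coupled Radon averaging*
>
> **input:** algorithm $\mathcal A$, parameter $n$, number of runs $c$, moment $q$
> **output:** solution $M\in\mathcal W$
>
> 1. **run** $c$ independent copies of $\mathcal A(n)$ in parallel, giving $w_1,\dots,w_c$
> 2. **construct** $Y$ and $\Phi$
> 3. $\lambda\leftarrow$ the least element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ with $\operatorname{tr}P_\lambda\ge(1-4\kappa)cm$
> 4. $u_i\leftarrow\frac1m\sum_t\sqrt{(P_\lambda)_{it,it}}$ for each $i$
> 5. **round** $u_i$ to a rational $a_i$ with $(1-\kappa)u_i\le a_i\le u_i$
> 6. **return** $M=\sum_ia_iw_i\big/\sum_ia_i$

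The equations are relaxed only as far as the dimension requires (line 3). Each solution is then weighted by the typical size of its coefficients (lines 4–6).

Several ingredients are borrowed. Convex combinations with capped coefficients form the zonoid regions of [18]. The closest statistical work is the affine-equivariant mean estimator of Chen and Cherapanamjeri [5], which assumes finite variance. They apply Helly's theorem to subsets that omit an $O(1/d)$ fraction of the data, as we do in Theorem 11. Lowering a few weights until no point is influential appears in [8], through an iterative procedure. Real expander codes and collision arguments of our kind come from [1, 12].

## 2 Consistency and Runtime

We first show that Algorithm 1 satisfies (1) and then bound its runtime. The gain in moments comes from trimming. For nonnegative numbers $X_1,\dots,X_c$ let $S_q(X)=\min_{|B|<q}\sum_{i\notin B}X_i$.

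**Lemma 2.** *If $X_1,\dots,X_c\ge0$ are iid and $q\le c$, then $\|S_q(X)\|_q\le c\,\mathbb EX_1$.*

*Proof.* Consider the sum of $X_{i_1}\cdots X_{i_q}$ over all tuples of distinct indices. Sum over $i_q$ first, then over $i_{q-1}$, and so on. Each summation omits fewer than $q$ indices, so the total is at least $S_q(X)^q$. By independence, its expectation is at most $(c\,\mathbb EX_1)^q$. □

Next we construct the code and the buckets. Neither depends on the solutions.

**Lemma 3.** *There is a rational $\alpha=\alpha(\kappa)\in(0,1)$ with the following property. Given $k\le c$, one can construct in $\mathcal{NC}$ a number $m=O(c^2)$, a subspace $\mathcal C\subseteq\mathbb R^m$ and maps $h_1,\dots,h_m:[c]\to[k]$ such that*

*(a) $\mathcal C$ is defined by at most $\kappa m$ equations with bounded integer coefficients;*

*(b) $\sum_{t\in T}|z_t|\le\kappa\|z\|_1$ for all $z\in\mathcal C$ and $|T|\le\alpha m$;*

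*(c) for $i\ne j$, at most $2m/k$ indices $t$ have $h_t(i)=h_t(j)$.*

*Proof.* By Kashin's theorem [17] there is an integer $A=A(\kappa)$ such that every $\mathbb R^D$ has a subspace $\mathcal C_0$ of codimension at most $\kappa D/2$ on which $\|z\|_2\le A\|z\|_1/\sqrt D$. Rational subspaces are dense, so after doubling $A$ we may take $\mathcal C_0$ rational. Put $\theta=\kappa^2/(8A^2)$ and $\alpha=\theta^2$.

Choose a prime $p$ with $c<p\le2c$. The Margulis–Gabber–Galil graph on $\mathbb Z_p^2$ is 8-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$ [13, Section 8]. Take a constant power whose normalized nontrivial eigenvalues have modulus at most $\theta$, and then its bipartite double cover. This multigraph has constant degree $D$, $p^2$ vertices per side and $m=Dp^2$ edges. Let $\mathcal C$ consist of the edge labelings whose restriction to the edges at each vertex lies in $\mathcal C_0$. This gives (a).

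Let $|T|\le\alpha m$. We claim that any $\nu$ vertices span at most $\theta D\nu$ edges of $T$. For $\nu\ge\theta p^2$ this follows from the size of $T$. For smaller $\nu$, the expander mixing lemma bounds the number of all spanned edges by
$$\frac{D\nu^2}{4p^2}+\frac{\theta D\nu}2\le\theta D\nu .$$
Repeatedly deleting a vertex of minimum degree therefore assigns each edge of $T$ to an endpoint, with at most $2\theta D$ edges per vertex. By Cauchy–Schwarz, the edges assigned to a vertex carry at most a fraction $A\sqrt{2\theta}$ of the $\ell_1$-mass at that vertex. Summing over the vertices gives $\sum_{t\in T}|z_t|\le2A\sqrt{2\theta}\,\|z\|_1=\kappa\|z\|_1$.

For (c), take the $p(p-1)$ maps $i\mapsto((ai+b)\bmod p)\bmod k$ with $a\neq0$. Two distinct points collide under at most a fraction $1/k$ of them [4]. Repeating this list cyclically to length $m$ at most doubles the fraction. All these objects come from arithmetic on $O(\log c)$-bit numbers and the fixed subspace $\mathcal C_0$. □

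Put $\gamma=\alpha\kappa/3$ and assume from now on that $q\le\gamma c$ in Algorithm 1. We bound the value selected in line 3.

**Proposition 4.** *Let $(r+1)q\le\gamma c$. Suppose all but at most $\kappa c$ of the points $w_i$ lie within distance $\sigma$ of an affine subspace $V$ of dimension at most $r$. Then line 3 is well defined and $\lambda\le2\sigma^2/\kappa$.*

*Proof.* Since $k\le3q/\alpha$, we have $(r+1)k\le\kappa c$. Let $\pi$ be the orthogonal projection onto $V$. Let $Y'\subseteq Y$ consist of the matrices whose rows vanish at the exceptional points and which satisfy $\sum_{i:h_t(i)=b}y_{it}\pi(w_i)=0$ in every bucket. The coefficients in a bucket already sum to zero, so the latter condition adds at most $r$ equations per bucket. Thus
$$\dim Y'\ge cm-\kappa cm-\kappa cm-(r+1)km\ge(1-3\kappa)cm .$$

Define $\Phi'$ on all of $\mathbb R^{c\times m}$ by the formula for $\Phi$, replacing $w_i$ by zero at the exceptional points and by $w_i-\pi(w_i)$ elsewhere. Then $\Phi'=\Phi$ on $Y'$, and the squared Hilbert–Schmidt norm of $\Phi'$ is at most $cm\sigma^2$.

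If $\sigma=0$, then $Y'\subseteq\ker\Phi$ and line 3 selects $\lambda=0$. Otherwise we use $P_\lambda\succeq I-\Phi^*\Phi/\lambda$ on $Y$. Summing over an orthonormal basis of $Y'$ gives
$$\operatorname{tr}P_\lambda\ge(1-3\kappa)cm-cm\sigma^2/\lambda .$$
Every $\lambda\ge\sigma^2/\kappa$ therefore passes the test in line 3. The trace is continuous and nondecreasing on $[0,\infty)$. So either zero passes, or there is a least power of two that passes, and it is at most $2\sigma^2/\kappa$. □

The hypothesis always holds with $r=0$ and large $\sigma$, so the algorithm is defined on every input. The main step is to show that any few solutions can be replaced by small changes to the other weights.

**Proposition 5.** *The output of Algorithm 1 is a $(q,1+\eta,\rho)$-mean with $\rho=4q\sqrt\lambda/c$.*

*Proof.* Since $0\preceq P_\lambda\preceq I$, we have $0\le u_i\le1$ and $\sum_iu_i\ge\operatorname{tr}P_\lambda/m$. Hence
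$$U:=\sum_ia_i\ge(1-5\kappa)c\ge c/2 .$$

Fix $B$ with $|B|<q$, a vector $v\in H$ and a scalar $v_0$. Put $Z_i=\langle v,w_i\rangle+v_0$. For the analysis, let $y$ be a centered Gaussian with covariance $\frac\pi2P_\lambda$. Then $y\in Y$ almost surely, and $\mathbb E\sum_t|y_{it}|=mu_i$. For each bucket let
$$R_{tb}=\sum_{i:h_t(i)=b}y_{it}Z_i=\langle v,(\Phi y)_{tb}\rangle .$$
Since $\Phi P_\lambda\Phi^*\preceq\lambda I$, we have $\mathbb E|R_{tb}|\le\sqrt\lambda\,\|v\|$.

For every $i\in[c]$, let $T_i$ be the set of $t$ for which $h_t(i)=h_t(j)$ for some $j\in B\setminus\{i\}$. Lemma 3(c) gives $|T_i|\le2qm/k\le\alpha m$. If $i\in B$ and $t\notin T_i$, then $i$ is the only member of $B$ in its bucket, so
$$|y_{it}Z_i|\le|R_{t,h_t(i)}|+\sum_{j\notin B:\,h_t(j)=h_t(i)}|y_{jt}Z_j| .$$
We sum this over all such pairs $(i,t)$. There are at most $qm$ of them, and their buckets are distinct. Each pair $(j,t)$ therefore appears at most once on the right, and only if $t\in T_j$. Apply Lemma 3(b) to every row of $y$, take expectations and divide by $m$. This yields
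$$(1-\kappa)\sum_{i\in B}u_i|Z_i|\le\kappa\sum_{j\notin B}u_j|Z_j|+q\sqrt\lambda\,\|v\| .$$
Since $\kappa\le1/12$, the rounded weights satisfy
$$\sum_{i\in B}a_iZ_i\le2\kappa\sum_{j\notin B}a_j|Z_j|+2q\sqrt\lambda\,\|v\|. \tag{2}$$

As a function of $(v,v_0)$, the right side of (2) is the support function of the closed convex set
$$\Big\{\sum_{j\notin B}\xi_j(w_j,1)+(e,0)\ :\ |\xi_j|\le2\kappa a_j,\ \|e\|\le2q\sqrt\lambda\Big\}\subseteq H\times\mathbb R .$$
Inequality (2) holds for all $(v,v_0)$, so by the separation theorem this set contains $\sum_{i\in B}a_i(w_i,1)$. For the corresponding $\xi$ and $e$,
$$M=\sum_{j\notin B}\frac{a_j+\xi_j}U\,w_j+\frac eU .$$
The coefficients are nonnegative, and the last coordinate shows that they sum to one. Each is at most $(1+2\kappa)/((1-5\kappa)c)\le(1+\eta)/c$. Finally, $\|e\|/U\le\rho$. □

We can now prove the main result. To measure effective dimension, let
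$$\tau_r=\inf_V\mathbb E\operatorname{dist}(w,V),$$
where $V$ ranges over the affine subspaces of dimension at most $r$.

**Theorem 6.** *Let $w_1,\dots,w_c$ be iid copies of any random solution $w\in\mathcal W$, let $M$ be the output of Algorithm 1, and let $f:\mathcal W\to[0,\infty)$ be measurable and convex.*

*(a) If $\mathcal W\subseteq\mathbb R^d$ and $(d+1)q\le\gamma c$, then*
$$\|f(M)\|_q\le(1+\eta)\,\mathbb E f(w).$$

*(b) If $\mathcal W$ lies in any Hilbert space, $f$ is $L$-Lipschitz and $(r+1)q\le\gamma c$, then*
$$\|f(M)\|_q\le(1+\eta)\,\mathbb E f(w)+9\kappa^{-3/2}\,\frac qc\,L\tau_r .$$

*Proof.* Put $X_i=f(w_i)$ and let $B$ index the $q-1$ largest values. By Proposition 5 and convexity,
$$f(x_B)\le(1+\eta)S_q(X)/c. \tag{3}$$
In case (a), Proposition 4 with $V=\mathbb R^d$ gives $\lambda=0$. Hence $M=x_B$, and Lemma 2 finishes the proof.

In case (b), fix $V$ and put $\delta_i=\operatorname{dist}(w_i,V)$. Let $\sigma$ be the $(\lfloor\kappa c\rfloor+1)$-th largest of these distances. After deleting fewer than $q$ of them, at least $\kappa c-q\ge2\kappa c/3$ distances of size at least $\sigma$ remain. Together with Proposition 4, this gives
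$$\rho\le4\sqrt{\frac2\kappa}\,\frac qc\,\sigma,\qquad\sigma^j\le\frac{3\,S_q(\delta_1^j,\dots,\delta_c^j)}{2\kappa c}\quad(j=1,2). \tag{4}$$
Insert (3) and (4) with $j=1$ into $f(M)\le f(x_B)+L\rho$. Then apply Minkowski's inequality and Lemma 2, and take the infimum over $V$. □

The algorithm knows neither $L$ nor $r$ nor $V$. Part (b) applies when there are fewer processors than dimensions, and to kernel methods. These cases were named as obstacles in [16].

**Proposition 7.** *For fixed $\eta$, the weights $a_i$ can be computed from a rational Gram matrix of the solutions in deterministic $\mathcal{NC}$. That is, the time is polylogarithmic and the number of processors polynomial in the bit length of the input.*

*Proof.* All matrices have order $cm=O(c^3)$ and rational entries of polynomial length. Their powers, inverses and characteristic polynomials are computable in $\mathcal{NC}$ [2]. If a positive semidefinite matrix $G$ has characteristic polynomial $z^j\chi(z)$ with $\chi(0)\ne0$, then $\chi(G)/\chi(0)$ is the projection onto its kernel. This gives the projection onto $Y$ and the matrix $P_0$. Each further $P_\lambda$ needs one inversion.

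The nonzero eigenvalues of $\Phi^*\Phi$ lie in $[2^{-\ell},2^\ell]$ for some $\ell$ polynomial in the input length. Indeed, they are at most the trace, and after clearing denominators their product is a positive integer.

Suppose zero fails the test in line 3. Then the integer $\operatorname{tr}P_0$ misses the threshold by at least the reciprocal of the denominator of $\kappa$, whereas $\operatorname{tr}P_\lambda-\operatorname{tr}P_0\le cm2^\ell\lambda$. This bounds $\lambda$ from below, and Proposition 4 bounds it from above. Only polynomially many powers of two remain, and we test them simultaneously.

Lines 4 and 5 need square roots only to constant relative precision, which the leading bits provide. □

A point has Tukey depth at least $q$ if every closed halfspace containing it contains at least $q$ of the input points.

**Corollary 8.** *Given $c$ rational points in $\mathbb R^d$, with $d$ part of the input, a point of Tukey depth $\Omega(c/d)$ can be computed in deterministic $\mathcal{NC}$.*

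*Proof.* Take $\eta=1$ and $q=\lfloor\gamma c/(d+1)\rfloor$. If $q=0$, return any input point. Otherwise $M$ is a $(q,2,0)$-mean. If a closed halfspace contains fewer than $q$ input points, then $M$ is a convex combination of the others and lies outside it. □

For comparison, the parallel algorithm of [7] is randomized and reaches depth $\Omega(c/d^2)$. Recent polynomial-time algorithms approach or attain the optimal depth [3, 6, 10, 11]. We know of no earlier deterministic $\mathcal{NC}$ algorithm even for depth $c/\operatorname{poly}(d)$.

## 3 Speedup and Optimality

Theorem 6 holds for every distribution, so it also applies to averages of runs. The scheme therefore inherits the gain in accuracy that averaging provides. Let $\bar w_g$ be the average of $g$ independent runs of $\mathcal A(n)$, and put $\epsilon(n,g)=\mathbb E f(\bar w_g)$.

**Corollary 9.** *For $\Delta\le1/2$, a total of $O(gd\log\frac1\Delta)$ parallel runs of $\mathcal A(n)$, followed by an $\mathcal{NC}$ computation, gives a solution $M$ with*
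$$P\big(f(M)>3\epsilon(n,g)\big)\le\Delta .$$

*Proof.* Take $\eta=1/2$ and $q=\lceil\log_2(1/\Delta)\rceil$. Apply Theorem 6(a) to $\lceil(d+1)q/\gamma\rceil$ independent copies of $\bar w_g$, and use Markov's inequality. □

For example, suppose $\epsilon(n,g)=O(1/(ng)+1/n^2)$. This is the form proved in [22] for the squared error of averaged empirical risk minimizers under smoothness conditions. With $n=g=\sqrt N$, the scheme reaches error $O(1/N)$ with confidence $1-\Delta$. It takes the time of $\mathcal A(\sqrt N)$ plus a polylogarithmic term. The same bound for a single run needs $\mathcal A(N)$ and holds only in expectation.

For well-conditioned losses, the dimension can be replaced by the square root of the condition number.

**Corollary 10.** *Let $f$ be $\mu$-strongly convex and $\beta$-smooth on a Hilbert space, with minimum zero. There is an absolute constant $C$ such that, with $\eta=1$ and $c\ge Cq\sqrt{\beta/\mu}$, we have $\|f(M)\|_q\le5\,\mathbb E f(w)$.*

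*Proof.* Smoothness and $\|\nabla f\|^2\le2\beta f$ give $f(M)\le2f(x_B)+\beta\rho^2$. Let $V$ consist of the minimizer, so that $\delta_i^2\le2f(w_i)/\mu$. By (3), (4) with $j=2$, and Lemma 2,
$$\|f(M)\|_q\le\Big(4+\frac{96}{\kappa^2}\,\frac\beta\mu\,\frac{q^2}{c^2}\Big)\mathbb E f(w).$$
Take $C=\max\{1/\gamma,10/\kappa\}$. □

We now show that the bounds of Theorem 6 and Corollary 9 have the right order. A *rule* is any measurable, possibly randomized, map from $c$ points of $\mathbb R^d$ to one point. Its runtime is unrestricted. Let $K^*(c,d,q)$ be the infimum of the constants with which some rule satisfies (1) on $\mathcal W=\mathbb R^d$.

**Theorem 11.** *Put $s=q-1$. Then $K^*(c,d,q)$ is finite if and only if $c>(d+1)s$. In that case*
$$(c+1)^{-d/q}\,\frac c{c-ds}\ \le\ K^*(c,d,q)\ \le\ \frac c{c-(d+1)s} .$$

*Proof.* Let $c>(d+1)s$. For $|B|\le s$, consider the set of convex combinations of the points outside $B$ with coefficients at most $1/(c-(d+1)s)$. These sets are compact and convex. Any $d+1$ of them contain the average of the points outside the union of the corresponding index sets. By Helly's theorem they all intersect. The point of least norm in the intersection is a semialgebraic function of the input, and it is a $(q,c/(c-(d+1)s),0)$-mean. Convexity and Lemma 2 give the upper bound.

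For the converse, consider the simplex with vertices $e_0=0,e_1,\dots,e_d$ and barycentric coordinates $b_0,\dots,b_d$. We claim that a rule satisfying (1) with finite $K$ has the following property.

(∗) On every input of vertices in which $e_j$ occurs at most $s$ times, $b_j(M)=0$ almost surely.

To see this, give $e_j$ probability $p$ and every other vertex probability $(1-p)/d$. Take $f=|b_j|$, so that $\mathbb E f(w)=p$. The given input has probability at least $p^s((1-p)/d)^c$. On this input, (1) therefore implies
$$\mathbb E|b_j(M)|^q\le K^q\,p\,\big(d/(1-p)\big)^c .$$
Letting $p\to0$ proves (∗).

If $c\le(d+1)s$, some input contains every vertex at most $s$ times. Then (∗) contradicts $\sum_jb_j=1$.

Otherwise give each of $e_1,\dots,e_d$ probability $s/c$, and the origin the rest. The vector of their counts takes at most $(c+1)^d$ values, and the most likely one is its mean $(s,\dots,s)$. On that event, (∗) gives $b_0(M)=1$. Since $\mathbb E|b_0(w)|=1-ds/c$, the lower bound follows. □

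The threshold $(d+1)(q-1)+1$ is the number in Tverberg's theorem. For $q=2$ it is the Radon number $d+2$. The next result shows that the factor $g$ in Corollary 9 is needed for the moment bound, and that the factor $d$ is needed even for a single confidence level.

**Proposition 12.** *(a) Let $q\ge\max\{2,\log_2(2d)\}$. If a rule satisfies $\|f(M)\|_q\le K\,\mathbb E f(\bar w_g)$ for all distributions and all convex $f\ge0$, then $c\ge gdq/(2e\ln(2K))$.*

*(b) For every rule and every $\Lambda>1$ there are a distribution and a convex $f\ge0$ with $\mathbb E f(w)>0$ and*
$$P\big(f(M)\ge\Lambda\,\mathbb E f(w)\big)\ge\frac1{d+1}\,\Lambda^{-2c/(d+1)-\ln(d+1)} .$$

*Proof.* (a) By Jensen's inequality the rule satisfies (1). Hence (∗) holds and $c\ge dq/2$. Give each of $e_1,\dots,e_d$ probability $p=q/(2ec)$, and the origin the rest. The probability that one of $e_1,\dots,e_d$ occurs at least $q$ times is at most $d(ecp/q)^q\le1/2$. By (∗), $M=0$ with probability at least $1/2$.

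For $f(x)=\max\{0,1-g\sum_jx_j\}$ we thus have $\|f(M)\|_q\ge1/2$. On the other hand, $\mathbb E f(\bar w_g)=(1-dp)^g\le e^{-gdp}$. Therefore $gdp\le\ln(2K)$.

(b) Let $Q$ be uniform on the vertices. Let $Q_j$ give $e_j$ probability $1/(\Lambda(d+1))$ and spread the rest evenly. Under $Q_j$, the loss $f=|b_j|$ has $\Lambda\,\mathbb E f(w)=1/(d+1)$.

Let $J$ be the largest multiplicity in the input. The likelihood ratio of $Q_j^c$ to $Q^c$ is at least $\Lambda^{-J}$, and some $b_j(M)$ is always at least $1/(d+1)$. Hence
$$\sum_jQ_j^c\Big(b_j(M)\ge\frac1{d+1}\Big)\ge\mathbb E_Q\Lambda^{-J}\ge\Lambda^{-\mathbb E_QJ}.$$
Each multiplicity is binomial, so $\mathbb E_QJ\le\ln\mathbb E_Qe^J\le\ln(d+1)+(e-1)c/(d+1)$. The largest term of the sum gives the claim. □

By (b), a constant-factor guarantee needs $\Omega(d\log\frac1\Delta)$ runs once $\Delta$ is below a suitable fixed power of $1/(d+1)$.

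The same example shows that the factor $q/c$ in Theorem 6(b) cannot be lowered. Take $d+1=\lceil8c/q\rceil$ and suppose $q\ge4\ln(d+1)$. Use a regular simplex of side $\sqrt2$, so that $L\le1$ and $\tau_r\le1$. For any $K\ge1$, choosing $\Lambda=16K^2$ gives
$$\|f(M)\|_q-K\,\mathbb E f(w)\ge\frac{e^{-1/4}\Lambda^{-1/2}-K/\Lambda}{d+1}\ge\frac1{8K(d+1)}=\Omega\Big(\frac q{Kc}\Big).$$

## 4 Conclusion

For an unobservable convex loss, a guarantee in expectation is enough for parallelization with high confidence. One rule serves all such losses, uses the optimal order of runs, and takes polylogarithmic time even when the dimension is large. The result is theoretical: our constant $\gamma$ is very small, and the linear system has $O(c^3)$ unknowns. It remains open whether a practical rule has the same guarantees, and whether an $\mathcal{NC}$ rule can approach the exact threshold of Theorem 11.
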